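\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Decomposition Theorem for
Multi-User Privacy Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent holds $N$ independent pairs of private and useful data and
publishes one message for $K$ users. Zamani, Oechtering and Skoglund
proved that any such message can be replaced by one generated component
by component, with exactly the same leakage and a bounded loss of utility
for each user. Their proof transforms the given message and then applies
the Functional Representation Lemma and its strong version.

We give a short proof from first principles. The new message depends on
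the old one only through its leakage, so no transformation is needed. The
one entropy bound required is proved by two applications of Jensen's
inequality, and the additive constant in the theorem drops from $4$ to
$2$. The upper and lower bounds on the privacy-utility trade-off follow in
a few lines, the latter under a condition that cannot be dropped.
\end{abstract}

\section{Introduction}
Functional representations are a standard way to disclose useful data $Y$
while hiding private data $X$. In \cite{SBP}, the Functional Representation
Lemma (FRL) is used to design mechanisms with zero leakage. In
\cite{ZOSb}, a prescribed positive leakage is obtained by adding a
randomized release of $X$. In \cite{LW}, several tasks are considered on
data with independent components. It is shown there that component-wise
mechanisms are optimal if each private component is a function of the
corresponding useful one.

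Our subject is \cite[Th.~1]{ZOS}, which extends the last result to
arbitrarily correlated pairs at the price of an additive loss. Its proof
applies the transformation of \cite{LW} to the given message. It then
enlarges the result in two ways, by the FRL and by the Strong Functional
Representation Lemma (SFRL) of \cite{LEG}, and compares utilities through
two chains of information inequalities. The overview \cite{ZS} describes
the same route, and we know of no other proof. A closely related model
appears in semantic communication \cite{ZDOS,ZSj}; we have not consulted
\cite{ZSj}.

The SFRL is the deepest ingredient of that proof. In \cite{LEG}, it is
obtained by running a race of exponential clocks and bounding the entropy
of the winner's index. The index estimate is sharpened in \cite{Li24}, and
an exposition is given in \cite{Yeh}. In \cite{Li26} and \cite{FHAL},
which build on \cite{HALF}, this estimate is avoided and better constants
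are found. These two proofs apply the Mecke or Campbell formula to a
Poisson process, reach a differential entropy, and compare it with
$I(X;Y)$ in a separate step.

In this paper, both layers of the argument are simplified. First, we
compare the new message with full disclosure of $Y$, instead of with the
given message. This removes the transformation and both chains of
inequalities, and one mechanism yields both loss bounds. Second, we prove
the remaining entropy bound directly, with no point process, index estimate
or intermediate information measure. No result from the cited papers is
assumed. The ideas taken from them are listed in Remark~\ref{rem:credit}.

\section{System Model and Problem Formulation}
Let $(X_j,Y_j)$, $1\le j\le N$, be independent pairs of random variables
(RVs) on finite alphabets, and write $X=(X_1,\dots,X_N)$ and
$Y=(Y_1,\dots,Y_N)$. User $i\in\{1,\dots,K\}$ has a weight $\lambda_i\ge0$
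and requests $C_i=(Y_j)_{j\in S_i}$, where $S_i\subseteq\{1,\dots,N\}$. A
message $U$, generated by a kernel $P_{U|X,Y}$, is \emph{feasible} if
$I(X;U)\le\epsilon$. The trade-off is
\begin{align*}
h_\epsilon^K(P_{XY})=\sup_{U\text{ feasible}}\ \sum_{i=1}^K\lambda_iI(C_i;U).
\end{align*}
Logarithms may be taken to base $2$ or to base $e$. Put
$I_j=I(X_j;Y_j)$ and
\begin{align*}
d_j^1&=H(X_j)=I_j+H(X_j|Y_j),\\
d_j^2&=I_j+\log(I_j+1)+4,\\
\Delta_i^k&=\textstyle\sum_{j\in S_i}d_j^k\qquad(k=1,2).
\end{align*}
Finally, let $\delta_j=\min\{d_j^1,d_j^2\}$ and
$\mu_j=\sum_{i:j\in S_i}\lambda_i$.

\begin{remark}
We reserve $i$ for users and $j$ for components. In \cite{ZOS} the range of
summation in $\Delta_i^k$ is printed as $j:Y_i\in C_j$. The identity
$I(X;C_i)=\sum_jI_j$ used in the same formula shows that $j\in S_i$ is
meant.
\end{remark}

\section{Main Results}
We first prove the decomposition theorem and the upper bound on
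$h_\epsilon^K(P_{XY})$. We then turn to the lower bounds and to the
deterministic case, neither of which is needed for the main theorem.

\subsection{Decomposition and upper bound on $\bm{h_\epsilon^K(P_{XY})}$}
The following lemma is a finite-alphabet form of the FRL and the SFRL
together.

\begin{lemma}\label{lem:rep}
Let $(X,Y)$ be any pair of RVs on finite alphabets, and let $I=I(X;Y)$.
There is a finite-valued RV $F$, independent of $X$, such that
$H(Y|X,F)=0$ and
\begin{align*}
H(Y|F)\le\min\{H(X),\ I+\log(I+1)+2\}.
\end{align*}
\end{lemma}

\begin{proof}
Discard letters of probability zero, and write $p=P_{Y|X}$ and $q=P_Y$. Let
$Z=(Z_y)_{y\in\mathcal Y}$ be i.i.d.\ exponential RVs of mean one,
independent of $X$. With $z/0=\infty$, define
\begin{align*}
T(x)=\min_y\frac{Z_y}{p(y|x)},\qquad
F(x)=\operatorname*{arg\,min}_y\frac{Z_y}{p(y|x)}.
\end{align*}
For fixed $x$, the ratios are independent exponentials whose rates $p(y|x)$
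sum to one. Hence $\E\,T(x)=1$ and $\Pr\{F(x)=y\}=p(y|x)$, so we may take
$Y=F(X)$. The random map $F:\mathcal X\to\mathcal Y$ has finitely many
possible values and is independent of $X$. Clearly $H(Y|X,F)=0$ and
$H(Y|F)\le H(X)$.

For the other bound, put
\begin{align*}
W_y=1+\frac{Z_y}{q(y)},\qquad R=\frac{p(Y|X)}{q(Y)}.
\end{align*}
Then $\E\log R=I$ and $\E[1/R]\le\sum_{x,y}P_X(x)q(y)=1$. Since
$Z_Y=T(X)\,p(Y|X)$, the ratio $W_Y/R=1/R+T(X)$ has mean at most $2$.
Jensen's inequality gives
\begin{align}\label{eq:one}
\E\log W_Y\le I+\log2\le I+1.
\end{align}

Next, let $\pi(y)=P_X(F^{-1}(y))$. As $X$ is independent of $Z$, this is
the conditional law of $Y$ given $Z$, and also given $F$. Thus
$H(Y|F)=-\E\log\pi(Y)$. The density of $W_y$ on $[1,\infty)$ is
$q(y)e^{-q(y)(w-1)}\le q(y)$. Conditioning on $Z$, we get for every $s>0$
\begin{align}\label{eq:two}
\E\frac{W_Y^{-1-s}}{\pi(Y)}\le\sum_y\E\,W_y^{-1-s}
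\le\int_1^\infty\!\frac{dw}{w^{1+s}}=\frac1s.
\end{align}
Jensen's inequality now gives
\begin{align*}
H(Y|F)\le(1+s)\,\E\log W_Y+\log(1/s).
\end{align*}
Take $s=1/(I+1)$ and use \eqref{eq:one}.
\end{proof}

We now define the mechanism. Fix $\alpha_1,\dots,\alpha_N\in[0,1]$.
Independently for each $j$, the agent draws $F_j$ from the kernel
$P_{F_j|X_j,Y_j}$ given by Lemma~\ref{lem:rep}, tosses an independent coin,
and releases
\begin{align}\label{eq:mech}
U_j^*=\begin{cases}
(F_j,X_j)&\text{with probability }\alpha_j,\\
(F_j,\bot)&\text{otherwise},
\end{cases}
\end{align}
where $\bot\notin\mathcal X_j$. The first output determines both $X_j$ and
$Y_j$, and the second is independent of $X_j$. Therefore
\begin{align}
I(X_j;U_j^*)&=\alpha_jH(X_j),\label{eq:leak}\\
H(Y_j|U_j^*)&=(1-\alpha_j)H(Y_j|F_j)\le(1-\alpha_j)\delta_j.\label{eq:eqv}
\end{align}

\begin{theorem}[{\cite[Th.~1]{ZOS}}]\label{th:main}
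For every feasible $U$ there is an RV $U^*=(U_1^*,\dots,U_N^*)$ such that
$P_{U^*|Y}=\prod_jP_{U_j^*|Y_j}$, $I(X;U^*)=I(X;U)$, and, for every user
$i$,
\begin{align}\label{eq:main}
I(C_i;U)\le I(C_i;U^*)+\min\{\Delta_i^1,\Delta_i^2\}.
\end{align}
\end{theorem}

\begin{proof}
Use \eqref{eq:mech} with every $\alpha_j$ equal to
$\alpha=I(X;U)/H(X)\in[0,1]$, taking $\alpha=0$ if $H(X)=0$. The triples
$(X_j,Y_j,U_j^*)$ are independent, so $P_{U^*|Y}$ factorizes and entropies
add over components. By \eqref{eq:leak}, $I(X;U^*)=\alpha H(X)=I(X;U)$. By
$I(C_i;U)\le H(C_i)$ and \eqref{eq:eqv},
\begin{align*}
I(C_i;U)-I(C_i;U^*)&\le H(C_i|U^*)\\
&\le\sum_{j\in S_i}\delta_j\le\min\{\Delta_i^1,\Delta_i^2\}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
By Lemma~\ref{lem:rep}, the same proof works with $2$ in place of $4$ in
$d_j^2$. We claim no new constant for the SFRL itself, since \cite{Li26}
obtains the sharper bound $I+\log(I+2)+1$ in bits.
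\end{remark}

\begin{remark}\label{rem:credit}
The map $F$ is the exponential functional representation of Li and El Gamal
\cite{LEG}, who also use a power law with a tuned exponent. Inequality
\eqref{eq:one} is the analogue, for the clock value, of Li's index bound
\cite{Li24}. The closest precedent for \eqref{eq:two} is the proof of
\cite[Th.~5]{FHAL}, which weights candidates by their arrival times and
bounds the mean total weight. A power-law test density appears in
\cite[Th.~3]{Li26}. Placing the explicit weight $W_y^{-1-s}$ on the letters
themselves merges these steps into one. The randomized release of $X_j$ in
\eqref{eq:mech} comes from \cite{ZOSb}, and is used in \cite{ZOS} for the
lower bounds. Our observation is that it proves Theorem~\ref{th:main} as
well.
\end{remark}

The upper bound, which is deduced from Theorem~\ref{th:main} in
\cite{ZOS}, also follows by comparison with full disclosure.

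\begin{theorem}[{\cite[Th.~2]{ZOS}}]
For every $\epsilon\ge0$,
\begin{align*}
h_\epsilon^K(P_{XY})\le\epsilon\max_j\mu_j
+\sum_j\mu_j\big(H(Y_j|X_j)+\delta_j\big).
\end{align*}
\end{theorem}

\begin{proof}
The left side is at most $\sum_i\lambda_iH(C_i)=\sum_j\mu_jH(Y_j)$.
Moreover, $H(Y_j)=H(Y_j|X_j)+I_j$ and $I_j\le\delta_j$.
\end{proof}

\subsection{Lower bounds on $\bm{h_\epsilon^K(P_{XY})}$}
In this subsection all $H(X_j)$ are positive, as the formulas of
\cite[Th.~3]{ZOS} require. In our notation, the two bounds stated there are
\begin{align*}
L_\epsilon^k=\sum_j\mu_j\big(H(Y_j)-d_j^k\big)
+\epsilon\max_j\frac{\mu_jd_j^k}{H(X_j)},\quad k=1,2.
\end{align*}

\begin{theorem}\label{th:low}
If $0\le\epsilon_j\le H(X_j)$ for all $j$ and
$\sum_j\epsilon_j\le\epsilon$, then
\begin{align*}
h_\epsilon^K(P_{XY})\ge\sum_j\mu_j
\Big[H(Y_j)-\Big(1-\frac{\epsilon_j}{H(X_j)}\Big)\delta_j\Big].
\end{align*}
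In particular, $h_\epsilon^K(P_{XY})\ge L_\epsilon^k$ whenever the maximum
in $L_\epsilon^k$ is attained at an index $m$ with $\epsilon\le H(X_m)$.
\end{theorem}

\begin{proof}
Use \eqref{eq:mech} with $\alpha_j=\epsilon_j/H(X_j)$. This message is
feasible by \eqref{eq:leak}, and \eqref{eq:eqv} bounds its weighted utility
$\sum_j\mu_jI(Y_j;U_j^*)$ as claimed. For the second statement, take
$\epsilon_m=\epsilon$ and $\epsilon_j=0$ for $j\ne m$, and use
$\delta_j\le d_j^k$.
\end{proof}

\begin{remark}
The condition $\epsilon\le H(X_m)$ is not printed in \cite[Th.~3]{ZOS}, but
the construction there needs it, since it leaks $\epsilon$ about $X_m$
alone. Without it both bounds can fail. Let $N=2$, let $X_1=Y_1$ and
$X_2=Y_2$ be independent fair bits, and take $K=1$, $C_1=Y_1$ and
$\lambda_1=1$. For $\epsilon=3/2<I(X;Y)$, in bits, we have
$h_\epsilon^K(P_{XY})=1$, while $L_\epsilon^1=3/2$ and $L_\epsilon^2=4$.
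\end{remark}

\subsection{A smaller loss and the special case $\bm{X_j=f_j(Y_j)}$}
The loss in \eqref{eq:main} need not vanish when each $X_j$ is a function
of $Y_j$, and \cite{ZOS} treats that case by appealing to \cite{LW}. A more
careful division of the leakage covers both cases at once.

\begin{theorem}\label{th:sharp}
Theorem~\ref{th:main} remains true with $\min\{\Delta_i^1,\Delta_i^2\}$
replaced by
\begin{align*}
\sum_{j\in S_i}\min\{H(X_j|Y_j),\ \log(I_j+1)+2\}.
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

If $X_j=f_j(Y_j)$ for all $j$, this loss is zero, and we recover
\cite[Th.~1]{LW}.

\section{Conclusion}
The decomposition theorem of \cite{ZOS} follows from one explicit
mechanism. For each component, the agent publishes a random map that sends
$X_j$ to $Y_j$, and reveals $X_j$ with a fixed probability. The probability
sets the leakage exactly, and two applications of Jensen's inequality bound
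every user's loss. The same mechanism gives the lower bounds on the
trade-off.

\section*{Appendix A}
We prove Theorem~\ref{th:sharp}. The chain-rule division of the leakage and
the randomized release of $Y_j$ are ideas from \cite{LW}. Let
$\rho_j=H(Y_j|F_j)\le H(X_j)$ and
\begin{align*}
\epsilon_j=I(X_j;U,X_1,\dots,X_{j-1})\in[0,H(X_j)].
\end{align*}
For $A\subseteq\{1,\dots,N\}$, write $X_A=(X_j)_{j\in A}$, and likewise
$Y_A$. The chain rule and the independence of the $X_j$ give
\begin{align}\label{eq:sub}
I(X_A;U)=\sum_{j\in A}I\big(X_j;U,(X_l)_{l\in A,\,l<j}\big)
\le\sum_{j\in A}\epsilon_j,
\end{align}
with equality for $A=\{1,\dots,N\}$.

Consider the three releases $V=F_j$, $(F_j,Y_j)$ and $(F_j,X_j)$. Since
$I(X_j;F_j,Y_j)=I(X_j;Y_j|F_j)=\rho_j$, the corresponding values of
$\big(I(X_j;V),H(Y_j|V)\big)$ are
\begin{align*}
(0,\rho_j),\qquad(\rho_j,0),\qquad(H(X_j),0).
\end{align*}
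Choosing between two releases by an independent coin, whose outcome is also
published, averages these values. Mixing the first two if
$\epsilon_j<\rho_j$, and the last two otherwise, we obtain $U_j^*$ with
\begin{align*}
I(X_j;U_j^*)=\epsilon_j,\qquad H(Y_j|U_j^*)=\max\{\rho_j-\epsilon_j,0\}.
\end{align*}
Do this independently for each $j$. Then $P_{U^*|Y}$ factorizes and
$I(X;U^*)=\sum_j\epsilon_j=I(X;U)$.

Fix a user $i$ and let $A=\{j\in S_i:\epsilon_j<\rho_j\}$, so that
$H(C_i|U^*)=\sum_{j\in A}(\rho_j-\epsilon_j)$. By \eqref{eq:sub},
\begin{align*}
H(C_i|U)&\ge I(X_A;Y_A|U)\\
&\ge I(X_A;Y_A)-I(X_A;U)\ge\sum_{j\in A}(I_j-\epsilon_j).
\end{align*}
Subtracting gives $I(C_i;U)-I(C_i;U^*)\le\sum_{j\in A}(\rho_j-I_j)$. By
Lemma~\ref{lem:rep},
\begin{align*}
\rho_j-I_j\le\min\{H(X_j|Y_j),\ \log(I_j+1)+2\}.
\end{align*}
The right side is nonnegative, so its sum over $A$ is at most its sum over
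$S_i$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{SBP} Y.~Y. Shkel, R.~S. Blum, and H.~V. Poor, ``Secrecy by design
with applications to privacy and compression,'' \emph{IEEE Trans. Inf.
Theory}, vol.~67, no.~2, pp. 824--843, 2021.

\bibitem{ZOSb} A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``Bounds for
privacy-utility trade-off with non-zero leakage,'' arXiv:2201.08738, 2022.

\bibitem{LW} T.-Y. Liu and I-H. Wang, ``Robust privatization with
non-specific tasks and the optimal privacy-utility tradeoff,''
arXiv:2010.10081, 2020.

\bibitem{ZOS} A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``Multi-user
privacy mechanism design with non-zero leakage,'' arXiv:2211.15525, 2022.

\bibitem{LEG} C.~T. Li and A.~El~Gamal, ``Strong functional representation
lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf.
Theory}, vol.~64, no.~11, pp. 6967--6978, 2018.

\bibitem{ZS} A.~Zamani and M.~Skoglund, ``Extended functional
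representation lemma: A tool for privacy, semantic representation, caching,
and compression design,'' arXiv:2410.05033, 2024.

\bibitem{ZDOS} A.~Zamani, S.~Daei, T.~J. Oechtering, and M.~Skoglund,
``Multi-task private semantic communication,'' arXiv:2405.08709, 2024.

\bibitem{ZSj} A.~Zamani and M.~Skoglund, ``Multi-task semantic
communications with bounded privacy leakage constraint,'' \emph{IEEE Trans.
Inf. Theory}, as cited in \cite{Li26}.

\bibitem{Li24} C.~T. Li, ``Pointwise redundancy in one-shot lossy
compression via Poisson functional representation,'' arXiv:2401.14805,
2024.

\bibitem{Yeh} A.~Yehudayoff, ``A note on shifting distributions via Poisson
races,'' arXiv:2608.26996, 2026.

\bibitem{Li26} C.~T. Li, ``The optimal constant for one-shot channel
simulation and strong functional representation lemma,'' arXiv:2611.13397,
2026.

\bibitem{FHAL} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional
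information, optimal channel simulation and lossy source coding,''
arXiv:2611.20279, 2026.

\bibitem{HALF} S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich, ``Rejection
sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
\end{thebibliography}
\end{document}
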